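# CONSTRAINED POLYAK-ŁOJASIEWICZ CONDITIONS FORCE MEMORIZATION: A DEGREE-THEORETIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear convergence of FedAvg on nonconvex models can be proved from a constrained Polyak-Łojasiewicz (PL) condition on a ball around the initialization. This condition involves only the observed labels. We ask what it implies about all other labelings of the same inputs. For the squared loss, we show that a ball satisfying the condition with margin $\theta>1$ exactly fits *every* label vector within $\theta-1$ times the initial error of the observed one. This holds almost surely for any continuously differentiable model and any client distributions, unless some weight in the ball fits a fresh sample exactly with positive probability. It also holds for any locally Lipschitz model when the labels have a density. No conditioning of the Jacobian is assumed, and the radius is optimal. Consequently, the Rademacher complexity of the ball is at least $\theta-1$ times the initial root mean square error, at every sample size. In contrast, trainability does not pass to the other labelings: fitting them can require $\exp(\Omega(N))$ oracle queries for $N$ samples.

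## 1 INTRODUCTION

In federated learning, $K$ clients with $n$ samples each train a common model, most often by FedAvg (McMahan et al., 2017). A guarantee for the trained model needs a bound on the training loss and a bound on the capacity of the set that the iterates visit. Anonymous (n.d.) proposed to obtain both from one ball around the initialization. Following Chatterjee (2022), they impose a PL inequality on the ball, with a constant large enough to trap the iterates. They then bound the Rademacher complexity of the same ball.

The plan is attractive because the inequality concerns a single label vector. One may hope that structured labels satisfy it on a ball too small to fit noise. This work examines that hope.

**Capacity of a certified ball.** The usual route to a PL inequality is to bound the smallest singular value of the Jacobian throughout the ball (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). That hypothesis ignores the labels, and it lets the model fit all nearby labelings. The PL inequality itself is much weaker. At each weight it tests the Jacobian in just one of $N=nK$ directions, that of the current residual. The converse of Liu et al. (2022) assumes the inequality for all label vectors. The structure theory of Boumal et al. (2026) describes a PL loss, but does not describe the predictions of the model that produced it. We therefore ask:

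**Q1:** *If a ball satisfies the constrained PL condition for one labeling, which other labelings must it fit?*

**Generalization and training.** Uniform convergence is known to fail for particular models and distributions (Belkin et al., 2018; Nagarajan & Kolter, 2019; Bartlett & Long, 2021). These results leave room for a better architecture or an easier distribution. This suggests a second question:

**Q2:** *Can such a ball have vanishing Rademacher complexity? If it fits other labelings, can an algorithm find the weights that do so?*

**Contributions.**

➤ **Answer to Q1:** Under a mild condition on the data, the ball fits a full $N$-dimensional ball of labelings (Theorem 3.1), and we determine the optimal radius (Theorem 6.1). The radius is set by the initial error, however small the label noise is. Other regression losses and other Łojasiewicz exponents behave in the same way (Theorem 3.2).

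➤ **Answer to Q2:** The Rademacher complexity does not decay with the sample size (Theorem 5.1). Under the FedAvg conditions of Anonymous (n.d.), its lower bound even grows linearly in $K$ (Corollary 5.2). For wide single hidden layer networks, the PL inequality passes from one labeling to all of them (Theorem 4.2). For general smooth models, the other labelings can be exponentially hard to fit (Theorem 6.2).

## 2 SETTING AND ASSUMPTIONS

Client $k\in[K]$ draws $n$ samples $(x,y)$ from a distribution $\mathcal D_k$. All $N=nK$ samples are independent. The model $f_w(x)\in\mathbb R$, with $w\in\mathbb R^p$, is jointly measurable. Let $F_k(w),\mathbf y_k\in\mathbb R^n$ be the predictions and labels of client $k$, and stack them into $F(w),\mathbf y\in\mathbb R^N$. With the residual $\mathbf e(w)=F(w)-\mathbf y$, the training losses are

$$\Phi_k(w)=\|F_k(w)-\mathbf y_k\|^2,\qquad \Phi(w)=\frac1K\sum_{k=1}^K\Phi_k(w)=\frac1K\|\mathbf e(w)\|^2 .$$

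Let $\mathbb B=\mathbb B[w^0,\rho]$ be a closed ball. The initial root mean square errors, which we assume positive, are

$$r=\|\mathbf e(w^0)\|/\sqrt N,\qquad r_k=\sqrt{\Phi_k(w^0)/n}.$$

**Definition 2.1** (Margin). *The PL constant and the margin of $\mathbb B$ are*

$$\alpha=\inf_{w\in\mathbb B,\ \Phi(w)>0}\frac{\|\nabla\Phi(w)\|^2}{\Phi(w)},\qquad \theta=\rho\sqrt{\frac{\alpha}{4\Phi(w^0)}} .$$

*The ball is* certified *if $\theta>1$. Replacing $\Phi$ by $\Phi_k$ defines $\alpha_k$ and $\theta_k$.*

The inequality $\theta>1$ is the criterion of Chatterjee (2022). In terms of the Jacobian $J(w)\in\mathbb R^{N\times p}$ of $F$,

$$\theta=\frac{\rho s}{\|\mathbf e(w^0)\|},\qquad\text{where}\quad s:=\inf_{w\in\mathbb B,\ \mathbf e(w)\ne0}\frac{\|J(w)^\top\mathbf e(w)\|}{\|\mathbf e(w)\|}. \tag{1}$$

If $F$ is only locally Lipschitz, we define $\theta$ by (1), taking the infimum also over all $J$ in the Clarke Jacobian $\partial F(w)$.

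**Remark 1.** The FedAvg conditions of Anonymous (n.d., Assumption 2.4) are

$$32\Phi_k(w^0)<\rho^2\alpha_k\ \ \text{for all }k,\qquad \sqrt{128\,\mathrm e\,l'K\Phi(w^0)}<(1-\zeta_\rho)\rho\alpha . \tag{2}$$

Here $\zeta_\rho\in(0,1)$, and $l'$ is a smoothness constant for which $\|\nabla\Phi_k\|^2\le2l'\Phi_k$ (see their Lemma D.2). Jensen's inequality gives $\alpha\le 2l'$. Hence (2) implies $\theta_k>2\sqrt2$ and $\theta>4\sqrt{\mathrm eK}>6\sqrt K$.

**Definition 2.2.** *A weight $w$ is* exact *if $\Pr_{(x,y)\sim\mathcal D_k}\{f_w(x)=y\}>0$ for some $k$.*

**Assumption 2.3.** *At least one of the following holds.*

*(a) The map $w\mapsto f_w(x)$ is $C^1$ for every $x$, and no weight in $\mathbb B$ is exact.*

*(b) The map $w\mapsto f_w(x)$ is locally Lipschitz for every $x$, and $\mathbf y$ has a density conditionally on the inputs.*

Case (a) allows discrete and deterministic labels (Lemma 4.1). Case (b) allows ReLU networks of any depth, with arbitrarily small label noise.

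## 3 MEMORIZATION ANALYSIS

We now answer Q1. Write $\sigma_{\min}(J)=\min_{\|\xi\|=1}\|J^\top\xi\|$. The proofs for this section are in Appendix D.

**Theorem 3.1.** *With probability one, the following holds for every certified ball $\mathbb B$ that satisfies Assumption 2.3. There is a weight $w^*$ with $F(w^*)=\mathbf y$ and $\|w^*-w^0\|\le\rho/\theta$. Moreover, for every $u\in\mathbb R^N$ with*

$$\|u-\mathbf y\|\le(\theta-1)\,\|\mathbf e(w^0)\|, \tag{3}$$

*there is a weight $w_u\in\mathbb B$ such that*

$$F(w_u)=u\qquad\text{and}\qquad\|w_u-w^*\|\le\|u-\mathbf y\|/s .$$

*In case (a), we also have $\sigma_{\min}(J(w^*))\ge s$. The corresponding statements for $F_k$ hold whenever $\theta_k>1$.*

The ball may be chosen after seeing the data. For example, if the labels are $\pm1$, $r\ge1$ and $\theta\ge3$, then the ball exactly fits all $2^N$ sign patterns.

**Essence of the Proof of Theorem 3.1:** Descending the loss from $w^0$ gives $w^*$. We first find a tiny $N$-dimensional disc near $w^*$ whose image under $F$ has nonzero degree about $\mathbf y$. In case (a), it comes from a full-rank Jacobian. Indeed, if the rank were deficient, the PL inequality would make one sample fit automatically on an open piece of a manifold determined by the other samples. Independence rules this out. In case (b), the disc comes from the Lebesgue density theorem.

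We then move the boundary of the disc *uphill*. The PL inequality drives its image away from $\mathbf y$ at rate $s$ per unit of distance travelled. We have no control over the direction of this motion. None is needed, since the degree cannot change. The image of the enlarged disc must therefore cover a large ball. $\square$

The uphill step is not specific to the squared loss. Call $\ell:\mathbb R^N\to[0,\infty)$ a *gauge* if it is continuous, vanishes exactly at $0$, is $C^1$ away from $0$, and is nondecreasing along rays from $0$.

**Theorem 3.2.** *Let the model be $C^\infty$ in $w$, and let $\mathbf y$ have a density conditionally on the inputs. With probability one, the following holds for every ball $\mathbb B$ and every gauge $\ell$. If $\ell(\mathbf e(w^0))<\rho$, and $\|\nabla(\ell\circ\mathbf e)\|\ge1$ at all points of $\mathbb B$ where $\mathbf e\neq0$, then*

$$F(\mathbb B)\supseteq\{u:\ \ell(u-\mathbf y)<\rho-\ell(\mathbf e(w^0))\}.$$

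Composing a regression loss with a desingularizing function gives such a gauge. Thus the theorem covers Kurdyka-Łojasiewicz trapping conditions with any exponent below one.

## 4 CERTIFIED BALLS FOR A SINGLE HIDDEN LAYER NETWORK

Consider

$$f_w(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(w_j^\top x),$$

with fixed signs $v_j$ and unit inputs $x\in\mathbb R^d$. Assume that $|\sigma'|\le D_\sigma$ and $|\sigma''|\le\Delta_\sigma$.

**Lemma 4.1.** *No weight is exact if the conditional law of the label given the input has no atoms. The same is true if $\sigma=\tanh$, $d\ge2$, the inputs have densities on the sphere, and the labels are $\pm1$.*

*Proof:* The first claim follows by conditioning on the input. For the second, $f_w$ is odd in $x$. Hence $f_w-1$ and $f_w+1$ are nonzero analytic functions on the connected sphere, and their zero sets are null. $\square$

**Theorem 4.2.** *With probability one, every certified ball that satisfies Assumption 2.3(a) has the following properties.*

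1. *We have $m\ge nK/d$ and $\rho\ge\theta r\sqrt{nK}/D_\sigma$.*
2. *The direction $\mathbf e(w)/\|\mathbf e(w)\|$ takes every value in the unit sphere as $w$ ranges over $\mathbb B$.*
3. *If $m\ge16\Delta_\sigma^2\rho^4/(\theta r)^2$, then $\sigma_{\min}(J(w))\ge s/2$ on $\mathbb B$. The PL inequality then holds on $\mathbb B$ for every label vector, with constant $\alpha/4$.*

*Proof:* See Appendix E. $\square$

Anonymous (n.d., equations 9 and 10) minimize the Rayleigh quotient of the initial Gram matrix only over residuals that occur in the ball. By part 2, this minimum equals the smallest eigenvalue, so favorable labels cannot improve it. Part 3 applies to their scaling $\rho\asymp\sqrt n$, $m\asymp n^3$ when $n$ is large and $r$ is bounded below.

## 5 CONSEQUENCES FOR GENERALIZATION BOUNDS

For a vector $\zeta$ of independent uniform signs, define the pooled and per-client Rademacher complexities

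$$\mathrm{Rad}=\mathbb E_\zeta\sup_{w\in\mathbb B}\frac{\langle\zeta,F(w)\rangle}{N},\qquad \mathrm{Rad}_k=\mathbb E_\zeta\sup_{w\in\mathbb B}\frac{\langle\zeta,F_k(w)\rangle}{n}.$$

Let $\mathcal L_S(w)=\|\mathbf e(w)\|^2/N$ be the empirical risk and $\mathcal L(w)=\mathbb E\,\mathcal L_S(w)$ the population risk. The model is again arbitrary.

**Theorem 5.1.** *Under Assumption 2.3, with probability one,*

$$\mathrm{Rad}\ge(\theta-1)\,r,\qquad \mathrm{Rad}_k\ge\max\big\{(\theta_k-1)\,r_k,\ (\theta-1)\sqrt K\,r\big\}.$$

*If also $\mathbb B$ is fixed before sampling, $n$ is even, and $\mathcal L$ is finite on $\mathbb B$, then*

$$\mathbb E\sup_{w\in\mathbb B}|\mathcal L(w)-\mathcal L_S(w)|\ \ge\ \tfrac12\,\mathbb E\big[(\theta-1)_+^2\,r^2\big].$$

*Proof:* See Appendix F. $\square$

Combining this with Remark 1 gives the following.

**Corollary 5.2.** *Under Assumption 2.3, with probability one, the FedAvg conditions (2) imply*

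$$\mathrm{Rad}_k\ge\max\{(2\sqrt2-1)\,r_k,\ 5Kr\}\qquad\text{for all }k\in[K].$$

### 5.1 DISCUSSION

- **The bound is of constant order.** Take the network of Section 4 with $\pm1$ labels and independent uniform signs $v$. Flipping $v$ negates $F$, so $r\ge1$ with probability at least $1/2$.

- **Comparison with Anonymous (n.d.).** Their Theorem 5.4 gives $\mathrm{Rad}_k=\tilde{\mathcal O}(1/\sqrt n)$ for fixed $d$. Corollary 5.2 holds for each fixed $v$, and shows that this rate is incompatible with (2) when $r$ is bounded below. Their Appendix K applies the covering number of a ball in $\mathbb R^d$ to a ball in $\mathbb R^{md}$. Our result shows that a different proof cannot restore the rate on certified balls.

- **The output of FedAvg may still generalize.** A proof must use more than membership in the certified ball. Examples are a smaller, label-dependent radius (Arora et al., 2019) and stability (Charles & Papailiopoulos, 2018).

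- **Exact weights must be excluded.** Noiseless linear regression in fixed dimension, with Gaussian inputs, has certified balls whose complexity is $\mathcal O(1/\sqrt N)$.

- **Quadratic growth is not enough.** Let $F(w)=(\varepsilon\sin(w_i/\varepsilon))_{i\le N}$ and $\|\mathbf y\|_\infty\le\varepsilon/2$. Then $\|\mathbf e(w)\|\ge c\operatorname{dist}(w,F^{-1}(\mathbf y))$ everywhere, for an absolute $c>0$. Yet $F(\mathbb B)$ stays bounded as $\rho\to\infty$.

## 6 SHARPNESS AND HARDNESS RESULTS

Any map $F:\mathbb R^p\to\mathbb R^N$ is a model: take $n=1$ and let the input of client $k$ be the index $k$. Both results below come from one construction, given in Appendix G.

**Theorem 6.1.** *Let $N\ge2$, $\theta_0>1$ and $\varepsilon\in(0,1)$. There are a smooth map $F:\mathbb R^N\to\mathbb R^N$, a unit vector $b$, and a ball $\mathbb B$ with $\|F(w^0)\|=1$, such that the margin tends to $\theta_0$ as $\mathbf y\to0$, and*

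$$F(\mathbb B)\subseteq\mathbb B[0,\theta_0-1+\varepsilon]\ \cup\ [0,\theta_0+1]\,b .$$

*Moreover, $J(w^0)$ has rank one.*

Thus the radius in (3) cannot be enlarged, even after discarding a null set of labels. In this example $r\to N^{-1/2}$, while

$$\mathrm{Rad}\le\frac{\theta_0-1+\varepsilon}{\sqrt N}+\frac{\theta_0+1}{N}.$$

So the factor $\theta-1$ in the bound on $\mathrm{Rad}$ is optimal as $N\to\infty$.

**Theorem 6.2.** *There are absolute constants $c,C>0$ such that, for all large $N$, there are a unit vector $b$ and a random smooth map $F:\mathbb R^N\to\mathbb R^N$ with the following properties.*

1. *We have $F(w)=w$ near $0$ and $\|F(w)\|=\|w\|$ everywhere. The first two derivatives of $F$ have operator norm at most $C(1+\|w\|)$.*
2. *Suppose a randomized algorithm makes at most $\mathrm e^{cN}$ adaptive queries, each returning the value and all derivatives of $F$ at a point. With probability at least $1-\mathrm e^{-cN}$, its output $\hat w$ satisfies*
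$$F(\hat w)\in\mathbb B[0,2]\cup[0,\infty)\,b .$$

Take $\|w^0\|=1$ and $\rho=4$. For $\mathbf y=0$, the loss is a multiple of $\|w\|^2$ and the margin is $4$. By Lemmas D.1 and D.2, the ball exactly fits every $u$ of norm $3$. Yet for any such $u$ orthogonal to $b$, the algorithm almost always misses $u$ by at least $1$. Searching a net of the ball reaches any fixed accuracy in $\mathrm e^{\mathcal O(N)}$ queries, so the exponent has the right order.

## 7 CONCLUSIONS

For regression losses, and outside the exactly realizable case, a constrained PL condition on one labeling forces the ball to fit a full-dimensional set of labelings at the scale of the initial error. With a margin bounded away from one, the ball that certifies convergence therefore cannot have vanishing Rademacher complexity. The reason is topological, and it does not provide an efficient algorithm. Our hard instance is an oracle construction, and we do not know whether a standard narrow network can behave in the same way. Margin-based classification losses are not covered.

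## REFERENCES

Anonymous. Generalization of FedAvg under constrained Polyak-Łojasiewicz type conditions: A single hidden layer neural network analysis. Manuscript under double-blind review, n.d.

S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

P. Bartlett and P. Long. Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*, 2021.

M. Belkin. Fit without fear: Remarkable mathematical phenomena of deep learning through the prism of interpolation. *Acta Numerica*, 2021.

M. Belkin, S. Ma, and S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

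N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.*, 1981.

Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.

S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

R. Cibulka, M. Fabian, and A. Kruger. On semiregularity of mappings. arXiv:1711.04420, 2017.

F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Y. Cooper. Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.*, 2021.

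K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

Y. Ding and Y. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

A. Ioffe. Metric regularity and subdifferential calculus. *Russian Math. Surveys*, 2000.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

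Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 2024.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

E. Sontag. Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.

## APPENDIX

## A RELATED WORK

**Geometry of PL functions.** Rebjock & Boumal (2024) show that the minimizers of a $C^2$ PL function form a manifold. Step 1 of Lemma D.3 is a least-squares version of this fact. Boumal et al. (2026) write every smooth globally PL function on $\mathbb R^p$ as $f^*+\|\varphi\|^2$ for a submersion $\varphi$, and Sontag (2026) weakens the inequality needed. Like Lemma D.1, this work carries local structure outward along a flow. However, $\varphi$ is newly constructed, whereas our question concerns the given map $F$, which need not be a submersion. Belkin (2021) observes that a PL inequality with zero minimum generically needs $p\ge N$. Cooper (2021) applies Sard's theorem to generic labels, as we do in Theorem 3.2.

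**Covering theorems.** Metric regularity theory derives covering from a slope bound at all nearby targets (Ioffe, 2000). A surjective derivative at one point gives covering of a small ball of unspecified radius, by a Brouwer argument (Cibulka et al., 2017). Theorem 3.1 uses a slope bound at one target and obtains the optimal nonlocal radius. We are not aware of an earlier result of this kind.

**Lower bounds.** The hidden path in Appendix G, and the shape of the field around it, come from Hirsch et al. (1989). Euclidean and smooth versions appear in Rubinstein (2016), Bernasconi et al. (2026) and Ding & Yuan (2026). The use of random directions follows Carmon et al. (2020). We arrange the construction so that one labeling has an exactly quadratic loss.

## B NOTATION AND STANDARD FACTS

For a locally Lipschitz $F$, the Clarke Jacobian $\partial F(w)$ is nonempty, compact, convex and upper semicontinuous in $w$. Along any $C^1$ curve, $(F\circ w)'(t)\in\partial F(w(t))\,w'(t)$ for almost every $t$ (Clarke, 1983, Section 2.6).

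For a gauge $\ell$ and $F(w)\ne u$, define the slope

$$\mathrm{sl}_\ell(w,u)=\min_{J\in\partial F(w)}\|J^\top\nabla\ell(F(w)-u)\| .$$

We omit the subscript when $\ell$ is the Euclidean norm.

We use the following properties of the Brouwer degree (Deimling, 1985, Chapter 1). The identity has degree one at interior points, and nonzero degree implies a preimage. The degree is unchanged by removing a closed region without preimages. It is also unchanged by homotopies of the map and the target during which the boundary image avoids the target.

A *zero* is a weight $w^*$ with $F(w^*)=\mathbf y$. We distinguish two kinds.

- It is a *PL zero* if $\mathrm{sl}(w,\mathbf y)$ is bounded below by a positive constant for all $w$ near $w^*$ with $F(w)\ne\mathbf y$.
- It is *essential* if, for every $\varepsilon>0$, there is a continuous map $g$ from the closed unit ball of $\mathbb R^N$ into $\mathbb B[w^*,\varepsilon]$ such that $F\circ g$ avoids $\mathbf y$ on the unit sphere and has nonzero degree at $\mathbf y$.

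## C USEFUL LEMMAS

The first lemma is the standard pseudo-gradient construction (Chang, 1981), with the target as a parameter. The second is the classical trapping argument. In both, $F$ is locally Lipschitz.

**Lemma C.1.** *For $\mu>0$, the set $\Omega_\mu=\{(w,u):F(w)\ne u,\ \mathrm{sl}_\ell(w,u)>\mu\}$ is open. There is a smooth map $V_\mu:\Omega_\mu\to\mathbb R^p$ with $\|V_\mu\|\le1$ and*

$$\langle\nabla\ell(F(w)-u),\,JV_\mu(w,u)\rangle>\mu\qquad\text{for all }J\in\partial F(w).$$

*Hence $\ell(F(w)-u)$ increases at rate at least $\mu$ along $w'=V_\mu(w,u)$, and decreases at rate at least $\mu$ along $w'=-V_\mu(w,u)$.*

*Proof.* Fix a point of $\Omega_\mu$. Let $z$ be the element of least norm in the compact convex set $\{J^\top\nabla\ell(F(w)-u):J\in\partial F(w)\}$. Every element of this set has inner product at least $\|z\|>\mu$ with $z/\|z\|$. By upper semicontinuity, the same unit vector satisfies the required strict inequality on a neighborhood, which therefore lies in $\Omega_\mu$. A smooth partition of unity glues these constant vectors. The last claim follows from the chain rule in Appendix B. $\square$

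**Lemma C.2.** *Suppose that $\mathrm{sl}_\ell(\cdot,\mathbf y)\ge s>0$ on $\mathbb B\setminus F^{-1}(\mathbf y)$ and that $\ell_0:=\ell(\mathbf e(w^0))<s\rho$. Then there is a zero within distance $\ell_0/s$ of $w^0$.*

*Proof.* Choose $\mu<s$ with $\ell_0/\mu<\rho$, and solve $w'=-V_\mu(w,\mathbf y)$ from $w^0$. By Lemma C.1, the maximal solution lives for time at most $\ell_0/\mu$. Its speed is at most one, so it converges to a point of $\mathbb B[w^0,\ell_0/\mu]$. By maximality, the field is undefined at this point, so the point is a zero. Let $\mu\uparrow s$ and use compactness. $\square$

## D PROOFS OF THEOREMS 3.1 AND 3.2

**Lemma D.1.** *Let $F$ be locally Lipschitz, with $\mathrm{sl}_\ell(\cdot,\mathbf y)\ge s>0$ on $\mathbb B\setminus F^{-1}(\mathbf y)$. Let $w^*\in\mathbb B$ be an essential zero, and put $R=\rho-\|w^*-w^0\|$. If $\ell(u-\mathbf y)<sR$, then $F(w)=u$ for some $w$ with $\|w-w^*\|\le\ell(u-\mathbf y)/s$.*

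*Proof.* Choose $0<\mu<s$ and $T,\varepsilon>0$ such that

$$\mu T>\ell(u-\mathbf y),\qquad T+\varepsilon<R .$$

Take $g$ from the definition of an essential zero. For a unit vector $\xi$, let $w_\xi$ solve $w'=V_\mu(w,\mathbf y)$ from $g(\xi)$. Up to time $T$, this solution stays in the compact set

$$\{w\in\mathbb B:\ \ell(\mathbf e(w))\ge\ell(\mathbf e(g(\xi)))\},$$

on which the field is defined. So it exists on $[0,T]$ and depends continuously on $\xi$. Extend $g$ continuously to $\mathbb B[0,1+T]\subset\mathbb R^N$ by

$$g((1+t)\xi)=w_\xi(t),\qquad 0\le t\le T .$$

The map $F\circ g$ avoids $\mathbf y$ on the added shell, so its degree at $\mathbf y$ is still nonzero. On the outer sphere, for every $u'$ on the segment from $\mathbf y$ to $u$,

$$\ell(F\circ g-\mathbf y)\ge\mu T>\ell(u-\mathbf y)\ge\ell(u'-\mathbf y).$$

Thus the segment avoids the boundary image, and the degree at $u$ is nonzero too. This gives a solution of $F(w)=u$ in $\mathbb B[w^*,T+\varepsilon]$. Finally, let $\mu\uparrow s$, $T\downarrow\ell(u-\mathbf y)/s$ and $\varepsilon\downarrow0$, and use compactness. $\square$

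The next three lemmas supply essential zeros.

**Lemma D.2.** *If $F$ is $C^1$, then a zero $w^*$ with $\operatorname{rank}J(w^*)=N$ is essential. If also $\mathrm{sl}(\cdot,\mathbf y)\ge s$ near $w^*$, then $\sigma_{\min}(J(w^*))\ge s$.*

*Proof.* Let $J^+$ be a right inverse of $J(w^*)$, and put $g(\xi)=w^*+tJ^+\xi$. As $t\downarrow0$, we have $\mathbf e(g(\xi))=t\xi+o(t)$ uniformly on the unit ball. For small $t$, the straight-line homotopy to $\xi\mapsto t\xi$ shows that the degree is one. For a unit vector $\xi$, we also have $\mathrm{sl}(g(\xi),\mathbf y)\to\|J(w^*)^\top\xi\|$. This gives the second claim. $\square$

**Lemma D.3.** *Let the model be $C^1$ in $w$. With probability one, every PL zero is either exact or has a Jacobian of rank $N$.*

*Proof.* Index the samples by $i\in[N]$. Let $E_i$ be the deterministic set of weights $w$ with $\Pr\{\mathbf e_i(w)=0\}>0$. For $I\subset[N]$, write $\mathbf e_I$ and $J_I$ for the rows indexed by $I$. For $i\notin I$, let $A_{I,i}$ be the event that some PL zero $w^*\notin E_i$ satisfies

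$$\operatorname{rank}J(w^*)=\operatorname{rank}J_I(w^*)=|I| .$$

If the conclusion fails, one of these finitely many events occurs.

The PL property can be tested with rational constants at rational points. So each event is the projection along $\mathbb R^p$ of a jointly measurable set, and is measurable for the completed product measure. We show that it is null. Define

$$\mathcal M_I=\{w:\ \mathbf e_I(w)=0,\ \operatorname{rank}J_I(w)=|I|\}.$$

This is a $C^1$ manifold of dimension $p-|I|$, and it does not depend on sample $i$.

*Step 1: on $A_{I,i}$, the whole residual vanishes on a neighborhood of $w^*$ in $\mathcal M_I$.* Let $\Pi$ be the orthogonal projection onto the range of $J(w^*)$. Near $w^*$, the set $\mathcal M'=\{w:\Pi\mathbf e(w)=0\}$ is a $C^1$ manifold of dimension $p-|I|$. On it, $J(w^*)^\top\mathbf e(w)=0$. The PL property therefore gives, for some $s>0$,

$$s\|\mathbf e(w)\|\le\|J(w)^\top\mathbf e(w)\|\le\|J(w)-J(w^*)\|\,\|\mathbf e(w)\| .$$

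Since $J$ is continuous, $\mathbf e=0$ on $\mathcal M'$ near $w^*$. A small piece of $\mathcal M'$ around $w^*$ thus lies in $\mathcal M_I$. The two manifolds have the same dimension, so this piece is open in $\mathcal M_I$.

*Step 2: this has probability zero.* Fix all samples except the $i$-th, and choose a countable dense subset $\mathcal C$ of $\mathcal M_I\setminus E_i$. By independence and the definition of $E_i$, almost surely $\mathbf e_i(w)\ne0$ for every $w\in\mathcal C$. On $A_{I,i}$, the point $w^*$ belongs to $\mathcal M_I\setminus E_i$. The neighborhood from Step 1 then contains a point of $\mathcal C$, where $\mathbf e_i$ vanishes. Fubini's theorem gives $\Pr(A_{I,i})=0$. $\square$

**Lemma D.4.** *Fix a locally Lipschitz $F$. For Lebesgue-almost every $\mathbf y$, every PL zero is essential.*

*Proof.* For an open ball $U$ with rational center and radius, and a rational $\mu>0$, put

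$$Y_{U,\mu}=\{u:\ \mathrm{sl}(w,u)\ge2\mu\ \text{ for all }w\in U\text{ with }F(w)\ne u\}.$$

For each such set, discard the points of its closure that are not density points of the closure. By the Lebesgue density theorem, we discard a null set in total.

Suppose that $\mathbf y$ was not discarded and that $w^*$ is a PL zero. Then $w^*\in U$ and $\mathbf y\in Y:=Y_{U,\mu}$ for some $U$ and $\mu$. Let $\Lambda$ be a Lipschitz constant of $F$ on $U$, and fix $\beta\in(0,1/8)$ with $8\beta\Lambda<\mu$.

For all small $h$, every $u\in\mathbb B[\mathbf y,h]$ is within $\beta h$ of some $u'\in Y$. Otherwise, the closure of $Y$ would miss a fixed fraction of $\mathbb B[\mathbf y,2h]$ for arbitrarily small $h$.

Let $w\in U$ satisfy $\|F(w)-u\|\ge h/4$. Then $F(w)\ne u'$, and the unit vectors along $F(w)-u$ and $F(w)-u'$ differ by at most $2\beta h/(h/4)=8\beta$. Hence

$$\mathrm{sl}(w,u)\ge2\mu-8\beta\Lambda>\mu .$$

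Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1/3$ and to $1$ above $1/2$. The field

$$-\omega\big(\|F(w)-u\|/h\big)\,V_\mu(w,u),$$

extended by zero, is locally Lipschitz on $U\times\mathbb B[\mathbf y,h]$. Take $h$ so small that $\mathbb B[w^*,h/\mu]\subset U$. Let $g(u)$ be the position at time $h/\mu$ of the solution started at $w^*$. Then $g$ is continuous and takes values in $\mathbb B[w^*,h/\mu]$.

Along this solution, $\|F(w)-u\|$ starts at most at $h$ and never increases. It decreases at rate at least $\mu$ while it exceeds $h/2$. Therefore

$$\|F(g(u))-u\|\le h/2\qquad\text{for all }u\in\mathbb B[\mathbf y,h].$$

The straight-line homotopy from $F\circ g$ to the identity avoids $\mathbf y$ on the boundary of this ball, so the degree is one. Since $h$ can be arbitrarily small, $w^*$ is essential. $\square$

**Proof of Theorem 3.1.** In case (a), work on the event of Lemma D.3. In case (b), condition on the inputs and work on the event of Lemma D.4. Neither event depends on the ball.

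By (1) and Lemma C.2, there is a zero with

$$\|w^*-w^0\|\le\|\mathbf e(w^0)\|/s=\rho/\theta<\rho .$$

It is interior to $\mathbb B$, so it is a PL zero. In case (a) it is not exact, so Lemmas D.3 and D.2 show that it is essential and that $\sigma_{\min}(J(w^*))\ge s$. In case (b) it is essential by Lemma D.4. Now apply Lemma D.1, noting that

$$sR\ge s\rho-\|\mathbf e(w^0)\|=(\theta-1)\|\mathbf e(w^0)\| .$$

This proves the claim when (3) is strict, and compactness gives the case of equality. The same proof applies to the $n$ samples of any one client. $\square$

**Proof of Theorem 3.2.** Condition on the inputs. By Sard's theorem, $\mathbf y$ is almost surely a regular value of $F$. Every zero is then essential by Lemma D.2. Apply Lemmas C.2 and D.1 with $s=1$. $\square$

## E PROOF OF THEOREM 4.2

Theorem 3.1 gives $\sigma_{\min}(J(w^*))\ge s>0$, so $md\ge N$. Each row of $J(w^*)$ has norm at most $D_\sigma$, so $s\le D_\sigma$. Since $\rho=\theta r\sqrt N/s$ by (1), part 1 follows. Part 2 holds because $F(\mathbb B)$ contains a ball centered at $\mathbf y$.

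For part 3, let $w\in\mathbb B$. Then

$$\|J(w)-J(w^*)\|_F^2=\frac1m\sum_{i=1}^N\sum_{j=1}^m\big|\sigma'(w_j^\top x_i)-\sigma'(w_j^{*\top}x_i)\big|^2\le\frac{4N\Delta_\sigma^2\rho^2}{m}.$$

By the width condition, the right-hand side is at most $N\theta^2r^2/(4\rho^2)=s^2/4$. Hence $\sigma_{\min}(J(w))\ge s/2$. Since $\alpha=4s^2/K$, the PL constant for any label vector is at least $\alpha/4$. $\square$

## F PROOF OF THEOREM 5.1

Rademacher complexities are nonnegative, so each of the first bounds is trivial when its margin is at most one. Put $t=(\theta-1)_+r$ and suppose that $t>0$. By Theorem 3.1,

$$F(\mathbb B)\supseteq\mathbb B[\mathbf y,t\sqrt N].$$

Choosing $u=\mathbf y+t\zeta$ gives $\mathrm{Rad}\ge t$. Adding $t\sqrt K\zeta$ to the labels of client $k$ alone also stays in this ball, and gives $\mathrm{Rad}_k\ge t\sqrt K$. The client version of Theorem 3.1 gives $\mathrm{Rad}_k\ge(\theta_k-1)r_k$.

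For the last claim, split each client's sample into two equal halves, and pool these into $S_1$ and $S_2$. Let $\mathcal L_{S_j}$ be the mean squared error on $S_j$, and put $Z_j=\sup_{\mathbb B}|\mathcal L_{S_j}-\mathcal L|$.

If $t>0$, adding $\sqrt2\,t$ to every label of $S_2$ gives a vector in $F(\mathbb B)$. At a weight that fits it, $\mathcal L_{S_1}=0$ and $\mathcal L_{S_2}=2t^2$. Thus $Z_1+Z_2\ge2t^2$ in all cases. Since $Z_1$ and $Z_2$ have the same law, $\mathbb EZ_1\ge\mathbb Et^2$.

For each fixed $w$, we have $\mathbb E[\mathcal L_S-\mathcal L\mid S_1]=\frac12(\mathcal L_{S_1}-\mathcal L)$. Jensen's inequality now gives

$$\mathbb E\sup_{\mathbb B}|\mathcal L_S-\mathcal L|\ge\tfrac12\mathbb EZ_1\ge\tfrac12\mathbb Et^2 .\qquad\square$$

## G PROOFS OF THEOREMS 6.1 AND 6.2

Fix a unit vector $b\in\mathbb R^N$ and a constant $C_0\ge1$. Call a smooth curve $\gamma:\mathbb R\to b^\perp$ *admissible* if:

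- $\gamma(t)=ta$ for $t\le1/2$, where $a$ is a unit vector;
- its first three derivatives have norm at most $C_0$;
- $\|\gamma(t)-\gamma(t')\|\ge\frac16\min\{1,|t-t'|\}$ for all $t,t'$.

**Lemma G.1.** *There are $\delta\in(0,1/100]$ and $C$, depending only on $C_0$, such that the following holds for every admissible curve.*

1. *Every $w$ in the tube $\{\operatorname{dist}(w,\gamma)<2\delta\}$ is uniquely of the form $\gamma(t)+\nu$ with $\nu\perp\gamma'(t)$ and $\|\nu\|<2\delta$.*
2. *There is a smooth $F$ satisfying part 1 of Theorem 6.2, with $F(w)=\|w\|b$ except at tube points with $\|\nu\|<\delta$ and $t>-\delta$.*
3. *Near a tube point, $F$ is determined by the curve near the corresponding parameter $t$.*

*Proof. Tube coordinates.* The chord condition gives $\|\gamma'\|\ge1/6$. It also makes $\gamma$ proper, so nearest points exist. If $\gamma(t)$ and $\gamma(t')$ are both within $2\delta$ of $w$, then $|t-t'|\le24\delta$. Between these parameters, the second derivative of $\frac12\|w-\gamma\|^2$ is

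$$\|\gamma'\|^2-\langle w-\gamma,\gamma''\rangle\ge\tfrac1{36}-C_0(2\delta+24\delta C_0)\ge\tfrac1{72},$$

provided $\delta$ is small. This proves part 1.

Apply the implicit function theorem to $\langle w-\gamma(t),\gamma'(t)\rangle=0$. It shows that $t$ is smooth in $w$, with

$$\nabla t=\frac{\gamma'(t)}{\|\gamma'(t)\|^2-\langle\nu,\gamma''(t)\rangle}.$$

Hence $t$, $\nu$ and $\tau:=\gamma'(t)/\|\gamma'(t)\|$ have first two derivatives bounded in terms of $C_0$ alone.

*The field.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $1/2$ and to $0$ above $1$. Let $\psi:\mathbb R\to[-1,1]$ be smooth and nondecreasing, with $\psi(t)=t$ for $|t|\le1/2$ and $\psi'(t)=0$ for $|t|\ge2$. Put

$$\chi_\lambda=\chi(\|\nu\|^2/\lambda^2)\,\chi(-t/\lambda),\qquad \phi=\chi_{\delta/2}\,\psi(t)-(1-\chi_{\delta/2}).$$

Define the smooth field

$$H=\chi_\delta\,(\nu+\phi\,\tau)+(1-\chi_\delta)\,b$$

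in the tube, and $H=b$ outside it. On the cylinder $\mathcal Z=\{|t|\le\delta/4,\ \|\nu\|\le\delta/4\}$, which contains $\mathbb B[0,\delta/4]$, we have $H=\nu+ta=w$.

We claim that $\|H\|\ge\delta/4$ off $\mathcal Z$. There are two cases in the tube.

- Suppose $\chi_{\delta/2}=0$. Since $\tau$ is orthogonal to $\nu$ and $b$, we have $\langle H,\tau\rangle=-\chi_\delta$. The triangle inequality also gives $\|H\|\ge1-3\chi_\delta$. Thus $\|H\|\ge1/4$.
- Suppose $\chi_{\delta/2}>0$. Then $\chi_\delta=1$ and $\|H\|^2=\|\nu\|^2+\phi^2$, so we may assume $\|\nu\|\le\delta/4$. If $t>\delta/4$, then $\phi=\psi(t)\ge\delta/4$. If $t<-\delta/4$, then $\phi\le\psi(t)\le-\delta/4$.

Now set

$$F(w)=\|w\|\,\frac{H(w)}{\|H(w)\|},\qquad F(0)=0 .$$

This map is the identity on $\mathcal Z$. Off $\mathcal Z$, both $\|w\|$ and $\|H\|$ are at least $\delta/4$, while $H$ and its first two derivatives are bounded. This gives smoothness and the derivative bounds. The remaining claims follow from the formula. $\square$

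### G.1 PROOF OF THEOREM 6.1

Apply Lemma G.1 to the line $\gamma(t)=ta$, where $a\perp b$, and replace $F(w)$ by $\varepsilon F(w/\varepsilon)$. Take $w^0=-a$ and $\rho=\theta_0$.

If $F(w)\ne\|w\|b$, then $w=ta+\nu$ with $\nu\perp a$, $t>-\varepsilon\delta$ and $\|\nu\|<\varepsilon\delta$. For $w\in\mathbb B$, we also have $t\le\theta_0-1$. At such points,

$$\|F(w)\|=\|w\|\le\theta_0-1+\varepsilon .$$

All other points of $\mathbb B$ map into $[0,\theta_0+1]\,b$. Near $w^0$ we have $F(w)=\|w\|b$, so $J(w^0)$ has rank one.

For $\mathbf y=0$, the slope is identically one, because $\|F(w)\|=\|w\|$. For any $\mathbf y$, it equals one on an open neighborhood of $0$ where $F$ is the identity. On the rest of $\mathbb B$, it tends uniformly to one as $\mathbf y\to0$. By (1), the margin tends to $\theta_0$. $\square$

### G.2 PROOF OF THEOREM 6.2

Put $c=10^{-5}$, $\eta=1/100$, $Q=\lfloor\mathrm e^{cN}\rfloor+1$ and $M=Q+2$. We count the output as the $Q$-th query.

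*Step 1: a model curve.* Let $\mathbf 1_1,\dots,\mathbf 1_M$ be the standard basis of $\mathbb R^M$. Define $P(t)=t\mathbf 1_1$ for $t\le1$ and $P(t)=(1+t-M)\mathbf 1_M$ for $t\ge M$. In between, let $P$ interpolate $P(j)=\mathbf 1_j$ linearly. Let $\Gamma$ be the convolution of $P$ with a fixed smooth even probability density supported in $[-1/4,1/4]$.

Then $\Gamma(t)=t\mathbf 1_1$ for $t\le3/4$. The first three derivatives of $\Gamma$ have $\ell_1$-norm at most an absolute constant $C_0$.

Let $\iota(t)$ be the integer in $[1,M]$ nearest to $t$, with ties rounded up. The vector $\Gamma(t)$ is supported on indices within one of $\iota(t)$. If $\iota(t)\ge2$, its coordinates are nonnegative, coordinate $\iota(t)$ is at least $1/4$, and the others sum to at most one.

We bound the chords of $\Gamma$. Let $t<t'$.

- If $\iota(t')\ge\iota(t)+2$, then coordinate $\iota(t')$ gives $\|\Gamma(t')-\Gamma(t)\|\ge1/4$.
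- Otherwise, $P$ uses at most four consecutive indices on $[t-1/4,t'+1/4]$. Let $z$ have entries $1,2,\dots$ on these indices, in order, and zeros elsewhere. Then $\|z\|\le\sqrt{30}$, and $\langle z,P'\rangle\ge1$ almost everywhere on this interval. Hence $\|\Gamma(t')-\Gamma(t)\|\ge(t'-t)/\sqrt{30}$.

*Step 2: a random embedding.* Draw $a_1,\dots,a_M$ independently and uniformly from the unit sphere of $b^\perp$, and put

$$\gamma(t)=\sum_{j=1}^M\Gamma_j(t)\,a_j .$$

Let $G$ be the event that $|\langle a_i,a_j\rangle|\le\eta$ for all $i\ne j$. Chords of $\Gamma$ have at most six nonzero coordinates. On $G$, Gershgorin's theorem shows that the embedding multiplies their lengths by at least $\sqrt{1-5\eta}$. Since $\sqrt{0.95/30}>1/6$, the curve $\gamma$ is admissible.

On $G$, take $F$ from Lemma G.1. Off $G$, let $F$ be the identity. Part 1 holds in both cases.

On $G$, let $w$ be a tube point with $j=\iota(t(w))\ge2$, and put $\kappa=\Gamma_j(t(w))\ge1/4$. Then $\langle w,a_j\rangle\ge\kappa-\eta-2\delta$ and $\|w\|\le\kappa+1+2\delta$. Therefore

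$$\langle w,a_j\rangle>\eta\|w\| . \tag{4}$$

*Step 3: each query reveals at most one new direction.* Run the algorithm against a simulated oracle that answers the $q$-th query $w_q$ as follows. If $w_q$ has tube coordinates with $t<q+1/2$, it uses the formula of Lemma G.1. Otherwise, it answers according to $w\mapsto\|w\|b$. It returns a fixed default answer if these instructions are not well defined.

The curve on $(-\infty,q+3/4]$ involves only $a_1,\dots,a_{q+1}$, so the $q$-th answer uses only these directions. Thus $w_q$ depends only on $a_1,\dots,a_q$ and the algorithm's own randomness.

For a fixed $w$, the spherical cap bound (Ball, 1997) gives

$$\Pr\{|\langle w,a_j\rangle|>\eta\|w\|\}\le2\mathrm e^{-(N-1)\eta^2/2}.$$

By a union bound, $G$ holds and $\langle w_q,a_j\rangle\le\eta\|w_q\|$ for all $q\le Q$ and $j>q$, except with probability at most

$$3M^2\mathrm e^{-(N-1)/20000}\le\mathrm e^{-cN}$$

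for large $N$.

On this event, (4) shows that whenever $w_q$ is in the tube, $t(w_q)<q+1/2$. All simulated answers are therefore correct. By induction, the simulated and true runs coincide.

Finally, consider the output $w_Q$. If $F(w_Q)\ne\|w_Q\|b$, then $w_Q$ is in the tube and $-\delta<t(w_Q)<M-3/2$. In this range $\|\Gamma(t)\|_1\le1$. Hence

$$\|F(w_Q)\|=\|w_Q\|\le1+2\delta\le2,$$

which proves part 2. $\square$
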